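\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lop}{\mathrm{L}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Jmin}{\mathcal{J}_{\min}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PW}{\mathrm{PW}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
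\newtheorem{remark}{Remark}

\title{A Sharp Knot Bound for Sparse-Plus-Smooth Inverse Problems\\ with Arbitrarily Many Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of a 1D signal as the sum of a sparse component, penalized by a generalized total variation, and a smooth component, penalized by a quadratic energy. Known representer theorems provide a solution whose sparse component is a spline, and bound its number of knots by the number of measurements. We prove a bound in which the number of measurements does not appear. If the measurements are bandlimited and the null spaces of the penalties are nested, then the sparse component of \emph{every} solution is a spline, and its number of knots is at most an explicit constant times the energy of the smooth component. This holds for infinitely many measurements, for nonconvex losses, and for all data. The constant is optimal for derivative operators. No such bound exists if the null spaces are not nested or if the smooth component is removed. The proof rests on a sharp inequality: a real function $\eta$ of bandwidth $\Omega$ with $|\eta|\le1$ takes the values $\pm1$ at no more than $\frac{2\Omega}{\pi}\|\eta\|_{L_2}^2$ points.
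\end{abstract}

\section{Introduction}

In a linear inverse problem, one estimates a signal $s$ from data $\by\approx\bnu(s)\in\R^M$, usually by minimizing the sum of a loss $E(\bnu(s),\by)$ and a penalty. Quadratic penalties favor smooth reconstructions, whereas $\ell_1$-type penalties favor reconstructions made of few atoms. In the second case, one would like to know how few.

\subsection{Composite Signals in the Continuous Domain}

A signal with both sharp transitions and slow trends can be modeled as a sum $s=s_1+s_2$ with one penalty per term~\cite{demol,gholami}. Debarre, Aziznejad, and Unser~\cite{DAU} formulated this model on the real line as the minimization of
\begin{equation}\label{eq:cost}
\cJ(s_1,s_2)=E(\bnu(s_1+s_2),\by)+\lambda_1\|\Lop_1s_1\|_{\cM}+\lambda_2\|\Lop_2s_2\|_{L_2}^2 .
\end{equation}
Here, $\lambda_1,\lambda_2>0$, $\|\cdot\|_\cM$ is the total-variation norm of a measure, and $\Lop_1,\Lop_2$ are shift-invariant operators with finite-dimensional null spaces $\cN_1,\cN_2$. The standard choice is $\Lop_i=\D^{n_i}$ with $n_1\le n_2$, where $\D$ is the derivative. We write $\Jmin$ for the optimal cost.

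\subsection{Representer Theorems and the Number of Knots}

The main result of~\cite{DAU} assumes that $M$ is finite, that $E$ is convex, and that $\bnu$ is injective on $\cN_1+\cN_2$. It states that~\eqref{eq:cost} has a minimizer for which $s_2$ is a kernel expansion and $s_1$ is an $\Lop_1$-spline with
\begin{equation}\label{eq:old}
K\le M-\dim\cN_1
\end{equation}
knots. Moreover, $\Lop_2s_2$ is the same for all minimizers.

The bound~\eqref{eq:old} is inherited from the problem without a smooth component~\cite{fisher,UFW,gupta}, so it does not reflect any benefit of the composite model. It does not apply to all solutions. It also deteriorates as measurements are added, and says nothing when $M=\infty$.

\subsection{Our Contribution}

We show that the smooth component forces the other one to be sparse: each knot of $s_1$ requires a fixed amount of energy in $s_2$. For $\Lop_i=\D^{n_i}$ with $n_1\le n_2$, and for measurements that ignore the frequencies above $\Omega$, the sparse component of every minimizer of~\eqref{eq:cost} is a spline with
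\begin{equation}\label{eq:new}
K\le\frac{8\lambda_2^2}{\pi\lambda_1^2}\,\Omega^{2(n_2-n_1)+1}\,\|\D^{n_2}s_2\|_{L_2}^2
\le\frac{8\lambda_2}{\pi\lambda_1^2}\,\Omega^{2(n_2-n_1)+1}\,\Jmin
\end{equation}
knots. The number of measurements may be infinite and the loss may be nonconvex. We assume no separation, nondegeneracy, or genericity. Theorem~\ref{thm:main} gives this result for general operators. For arbitrary measurements, it also lowers~\eqref{eq:old} to $M-\dim(\cN_1+\cN_2)$.

Theorem~\ref{thm:opt} shows that the constant $8/\pi$ cannot be improved. It also shows that the number of knots is controlled by the cost if and only if $\cN_1\subset\cN_2$, and that this control is lost when the smooth component is removed. Finally, we give a bound in terms of the sparse part of a ground truth, as well as bounds for point samples, pixel averages, and the cosine measurements used in~\cite{DAU}.

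\subsection{Related Works}

Abstract representer theorems count atoms by a dimension argument~\cite{boyer,bredies}. Unser and Aziznejad~\cite{UA} extended them to sums of Banach spaces and to seminorms, with at most $M$ atoms, less the dimension of the null space. Our bound $M-\dim(\cN_1+\cN_2)$ follows from the same argument once the two null spaces are pooled, and we claim no new idea for it. Jarret, Costa, and Fageot~\cite{JCF} showed that the discrete composite problem with a quadratic loss decouples into a sparse problem and a linear one; see~\cite{JF} for an infinite-dimensional version. For periodic signals and $M$ consecutive real Fourier measurements, the sparse-only problem with a derivative penalty has a unique solution with at most $M-1$ knots~\cite{DDF}. To our knowledge, all earlier knot bounds for~\eqref{eq:cost} grow linearly with $M$.

Dual certificates are a standard tool in super-resolution~\cite{CFG,DP}. They yield the exact number of atoms under separation or nondegeneracy conditions on a ground truth, with little or no noise. The work closest in spirit to ours is that of Polyanskiy and Wu~\cite{PW}. They improved on the dimension count for maximum-likelihood mixtures by counting the critical points of an analytic certificate, using Blaschke products. We borrow this idea. What is new here is the control of the certificate by the smooth component, together with the sharp inequality of Theorem~\ref{thm:contact}. Its proof uses the inequality of Duffin and Schaeffer~\cite{DS} and a conformal-mapping estimate modeled on Kapteyn's classical bound for Bessel functions. A related extremal problem on the density of zeros is solved in~\cite{EY}.

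\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the representer theorem and the inequality behind it. Section~\ref{sec:opt} establishes optimality, and Section~\ref{sec:models} treats specific signal and acquisition models. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Operators and Splines}

Signals and operators are real. We denote the Schwartz space by $\cS(\R)$ and the Fourier transform of $f\in\cS'(\R)$ by $\widehat f$, with $\widehat f(\omega)=\int f(x)\ee^{-\mathrm{i}\omega x}\dd x$ for integrable $f$. The support of $\widehat f$ is the \emph{spectrum} of $f$.

\begin{definition}[Admissible operators and splines]
A continuous shift-invariant linear operator $\Lop$ on $\cS'(\R)$, with smooth and slowly increasing frequency response $\widehat L$, is \emph{spline-admissible} if it has a finite-dimensional null space and a Green's function $\rho_\Lop$ of slow growth. An \emph{$\Lop$-spline with $K$ knots} is a function
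\[
s=p+\sum_{k=1}^Ka_k\rho_\Lop(\cdot-x_k),
\]
where $K<\infty$, $\Lop p=0$, the $x_k$ are distinct, and $a_k\ne0$. Equivalently, $\Lop s=\sum_ka_k\delta(\cdot-x_k)$.
\end{definition}

Since the null space is finite-dimensional, $\widehat L$ has finitely many real zeros, each of finite order. The null space consists of the real-valued combinations of the functions $x^j\ee^{\mathrm{i}\omega x}$, where $j$ is less than the order of the zero $\omega$. Hence, for spline-admissible $\Lop_1$ and $\Lop_2$, we have $\cN_1\subset\cN_2$ if and only if
\[
Q=\widehat L_2/\widehat L_1
\]
extends to a smooth function on $\R$. We then say that the null spaces are \emph{nested}. In all cases, we set $\cN=\cN_1+\cN_2$.

\subsection{Native Spaces}

Let $\cM(\R)=C_0(\R)'$ be the space of finite Radon measures. The two components range over
\[
\cM_{\Lop_1}=\{s\in\cS'(\R):\Lop_1s\in\cM(\R)\},\qquad
\cH_{\Lop_2}=\{s\in\cS'(\R):\Lop_2s\in L_2(\R)\},
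\]
and we set $\cX=\cM_{\Lop_1}+\cH_{\Lop_2}$. A linear functional on $\cX$ is \emph{admissible} if it is weak$^*$-continuous on both spaces. We work in the native-space framework of~\cite{DAU,UF} and use only the following properties.
\begin{itemize}
\item The maps $\Lop_1:\cM_{\Lop_1}\to\cM(\R)$ and $\Lop_2:\cH_{\Lop_2}\to L_2(\R)$ have linear right inverses $\Lop_1^\dagger$ and $\Lop_2^\dagger$.
\item For each admissible $\nu_m$, there are $g_m\in C_0(\R)$ and $f_m\in L_2(\R)$ such that
\begin{equation}\label{eq:adm}
\nu_m(\Lop_1^\dagger w+\Lop_2^\dagger v)=\langle w,g_m\rangle+\langle v,f_m\rangle,\qquad w\in\cM(\R),\ v\in L_2(\R).
\end{equation}
\item Every Schwartz function defines an admissible functional.
\end{itemize}
The cost~\eqref{eq:cost} is unchanged when we add $(p,-p)$ to $(s_1,s_2)$, with $p\in\cN_1\cap\cN_2$. In~\cite{DAU}, boundary conditions on $s_1$ remove this ambiguity. Our statements hold with or without them.

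\subsection{Bandlimited Measurements}

We allow $M\in\N\cup\{\infty\}$ and equip $\R^M$ with the product topology. We denote by $\PW_\Omega$ the space of functions in $L_2(\R)$ whose spectrum lies in $[-\Omega,\Omega]$. They belong to $C_0(\R)$ and extend to entire functions of exponential type at most $\Omega$.

\begin{definition}[Bandlimited forward model]
The operator $\bnu:\cX\to\R^M$ is \emph{$\Omega$-bandlimited} if $\bnu(s)=\mathbf 0$ whenever $\widehat s$ vanishes in a neighborhood of $[-\Omega,\Omega]$. It is \emph{complete} if, in addition, $\bnu(s)=\mathbf 0$ implies that $\widehat s$ vanishes on $(-\Omega,\Omega)$.
\end{definition}

For example, let $\psi\in\cS(\R)$ have its spectrum in $[-\Omega,\Omega]$. Then any sequence of samples of $\psi*s$ is an $\Omega$-bandlimited model, however dense the sampling locations. The model is complete if $\widehat\psi$ has no zero in $(-\Omega,\Omega)$ and the locations include a grid $h\Z$ with $0<h<\pi/\Omega$.

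\section{Continuous-Domain Inverse Problem}\label{sec:main}

We now state our main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}[Representer theorem]\label{thm:main}
Let $\Lop_1,\Lop_2$ be spline-admissible, let $\bnu$ consist of $M\in\N\cup\{\infty\}$ admissible functionals, and let $\lambda_1,\lambda_2>0$. Assume that $E(\cdot,\by):\R^M\to[0,\infty]$ has compact sublevel sets and that $\cJ\not\equiv\infty$. Then $\cJ$ has a minimizer over $\cM_{\Lop_1}\times\cH_{\Lop_2}$, and the following holds.
\begin{enumerate}
\item[(a)] Let $M<\infty$. For every minimizer $(s_1,s_2)$, there is $\ba\in\R^M$ such that $\sum_ma_m\nu_m$ vanishes on $\cN$ and
\begin{equation}\label{eq:s2}
\langle\Lop_2s_2,\Lop_2f\rangle=\sum_{m=1}^Ma_m\nu_m(f)\qquad\text{for all }f\in\cH_{\Lop_2}.
\end{equation}
For some minimizer, $s_1$ is an $\Lop_1$-spline with at most $M-\dim\bnu(\cN)$ knots.

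\item[(b)] Let $\cN_1\subset\cN_2$, let $\bnu$ be $\Omega$-bandlimited, and set $\Gamma=\max_{|\omega|\le\Omega}|Q(\omega)|$. Then, for \emph{every} minimizer, $\Lop_2s_2\in\PW_\Omega$ and $s_1$ is an $\Lop_1$-spline whose number of knots satisfies
\begin{equation}\label{eq:main}
K\le\frac{8\,\Omega\,\Gamma^2\lambda_2^2}{\pi\lambda_1^2}\,\|\Lop_2s_2\|_{L_2}^2
\le\frac{8\,\Omega\,\Gamma^2\lambda_2}{\pi\lambda_1^2}\,\Jmin .
\end{equation}

\item[(c)] If $E(\cdot,\by)$ is convex, then $\Lop_2s_2$ is the same for all minimizers. In the setting of (b), the bound~\eqref{eq:main} then applies to the union of the knots of all minimizers. If, moreover, $E(\cdot,\by)$ is strictly convex on its domain and $\bnu$ is complete, then $\Lop_1s_1$ is unique as well.
\end{enumerate}
\end{theorem}

For finite $M$, the assumption on $E$ means that it is lower-semicontinuous and coercive. For $M=\infty$, it covers the quadratic loss $\frac12\sum_m(z_m-y_m)^2$ and exact interpolation.

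Identity~\eqref{eq:s2} is the weak form of $\Lop_2^*\Lop_2s_2=\sum_ma_m\nu_m$, whose solution is the kernel expansion of~\cite{DAU}. Under the hypotheses of that paper, $\dim\bnu(\cN)=\dim\cN\ge\dim\cN_1$. Items (a) and (c) therefore contain~\cite[Theorem 1]{DAU}.

Item (b) is the main improvement. If $\by=\bnu(s_1^0+s_2^0)$ and $E(\by,\by)=0$, then $\Jmin\le\lambda_1\|\Lop_1s_1^0\|_\cM+\lambda_2\|\Lop_2s_2^0\|_{L_2}^2$. The number of knots thus stays bounded however many measurements are taken, even if $s_1^0$ is not a spline. With noisy data, $\Jmin$ may grow with $M$. The first inequality in~\eqref{eq:main}, or Proposition~\ref{prop:truth} below, is then more informative.

To prove (b), we show that the knots lie in the \emph{contact set}
\[
Z(\eta)=\{x\in\R:|\eta(x)|=1\}
\]
of a filtered version $\eta$ of $\Lop_2s_2$ that satisfies $|\eta|\le1$. We then apply the following inequality, which is proved in Appendix~\ref{app:contact}. We write $|I|$ for the Lebesgue measure of a set $I$.

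\begin{theorem}[Contact points of a bandlimited function]\label{thm:contact}
Let $\eta\in\PW_\Omega$ be real-valued with $\|\eta\|_\infty\le1$. Then
\begin{equation}\label{eq:contact}
\#Z(\eta)\le\frac{2\Omega}{\pi}\,\|\eta\|_{L_2}^2 .
\end{equation}
Moreover, for $0<t\le\pi/3$,
\begin{equation}\label{eq:level}
\big|\{x:|\eta(x)|>\cos t\}\big|\ge\frac{2t}{\Omega}\,\#Z(\eta).
\end{equation}
\end{theorem}

The quantity $\pi/(2\Omega)$ is the energy of one arch of $\cos(\Omega x)$. When consecutive contact points have opposite signs, they are at least $\pi/\Omega$ apart and~\eqref{eq:contact} follows directly from~\cite{DS}. The difficulty is that contact points of the same sign can form arbitrarily large and tight clusters.

\begin{remark}
The proof of the first inequality in~\eqref{eq:main} only compares $(s_1,s_2)$ with nearby pairs, along lines on which the low frequencies of $s_1+s_2$ are fixed. That inequality therefore also holds for local minimizers of finite cost, and for any nonlinear data term that ignores the frequencies above $\Omega$.
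\end{remark}

\section{Optimality}\label{sec:opt}

Our lower bounds use only problems that satisfy all the hypotheses of~\cite{DAU}.

\begin{definition}[Regular instance]
Fix $\Lop_1,\Lop_2,\lambda_1,\lambda_2$, and $\Omega$. A \emph{regular instance with $K$ knots} consists of data $\by$ and of $M=K+\dim\cN$ Schwartz functions $\nu_m$ with spectra in $(-\Omega,\Omega)$ such that
\begin{itemize}
\item $\bnu$ is injective on $\cN$;
\item for $E(\bz,\by)=\frac12\|\bz-\by\|_2^2$, the minimizer of $\cJ$ is unique up to the addition of $(p,-p)$ with $p\in\cN_1\cap\cN_2$;
\item its sparse component is an $\Lop_1$-spline with exactly $K$ knots.
\end{itemize}
\end{definition}

\begin{theorem}[Optimality]\label{thm:opt}
Let $\lambda_1,\lambda_2>0$ and assume that the real zeros of $\widehat L_1$ and $\widehat L_2$ lie in $(-\Omega,\Omega)$.
\begin{enumerate}
\item For every $K\ge1$, there is a regular instance with $K$ knots. Hence, the bound in Theorem~\ref{thm:main}(a) is attained.
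\item If $\cN_1\not\subset\cN_2$, then for all $K\ge1$ and $\epsilon>0$ there is a regular instance with $K$ knots and $\Jmin\le\epsilon$.
\item If $\cN_1\subset\cN_2$ and
\[
C<\frac{8\lambda_2}{\pi\lambda_1^2}\max_{0\le\omega\le\Omega}\omega|Q(\omega)|^2,
\]
then there are regular instances with arbitrarily large $K$ and $K\ge C\Jmin$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. By Item 3, the constants in~\eqref{eq:main} are optimal whenever $\Gamma=|Q(\Omega)|$. This includes all pairs $\Lop_i=\D^{n_i}$ with $n_1\le n_2$, for all $\Omega,\lambda_1,\lambda_2$. It follows that the constant in~\eqref{eq:contact} is optimal too. Letting $\Omega\to\infty$, we also see that no bound $K\le C\Jmin$ holds for these operators without some restriction on $\bnu$.

Item 2 shows that nestedness is necessary. So is the smooth component: in the sparse-only problem, arbitrarily many knots occur at arbitrarily small cost (Remark~\ref{rem:sparse}).

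\section{Specific Signal and Acquisition Models}\label{sec:models}

The three results of this section are proved in Appendix~\ref{app:models}.

\subsection{Ground Truth with a Smooth Background}

Suppose that $\by=\bnu(s_1^0)+\by^0$, where $s_1^0\in\cM_{\Lop_1}$ and where $\by^0$ collects the background and the noise. Once $\lambda_1$ exceeds a threshold that is set by $\by^0$, the number of knots is controlled by $s_1^0$ alone.

\begin{proposition}[Bound by the sparse ground truth]\label{prop:truth}
In the setting of Theorem~\ref{thm:main}(b), let $E(\bz,\by)=\frac12\|\bz-\by\|_2^2$. Let $\bar s$ minimize $E(\bnu(f),\by^0)+\lambda_2\|\Lop_2f\|_{L_2}^2$ over $\cH_{\Lop_2}$, with a finite value. Assume that
\[
\lambda_1\ge4\lambda_2\big\|\mathcal F^{-1}\{\overline Q\,\widehat{\Lop_2\bar s}\}\big\|_\infty ,
\]
which reads $\lambda_1\ge4\lambda_2\|\D^{2n_2-n_1}\bar s\|_\infty$ for derivative operators. Then every minimizer for the data $\by=\bnu(s_1^0)+\by^0$ satisfies
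\[
K\le12\,\Omega\,\Gamma^2\,\frac{\lambda_2}{\lambda_1}\,\|\Lop_1s_1^0\|_\cM .
\]
\end{proposition}

\subsection{Point Samples and Pixel Averages}

For local measurements, the inverse of the spacing plays the role of the bandwidth. In the next result, $\ell=0$ covers point samples, which are admissible for $n_1\ge2$, and $\ell=1$ covers pixel averages.

\begin{proposition}[Piecewise-polynomial measurements]\label{prop:local}
In Theorem~\ref{thm:main}, let $M<\infty$ and $\Lop_i=\D^{n_i}$ with $1\le n_1\le n_2$. Let $(t_j)_{j\in\Z}$ satisfy $t_{j+1}-t_j\ge h>0$. Assume that $\D^\ell\nu_m=0$ on every interval $(t_j,t_{j+1})$, in the sense of distributions, for all $m$ and some $\ell\ge0$. Then, for some minimizer, $s_1$ is a spline with
\[
K\le C\,\frac{\lambda_2^2}{\lambda_1^2}\,h^{-2(n_2-n_1)-1}\,\|\D^{n_2}s_2\|_{L_2}^2
\]
knots, where $C$ depends only on $n_1$, $n_2$, and $\ell$.
\end{proposition}

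\subsection{Windowed Cosine Measurements}

The experiments in~\cite{DAU} use cosines restricted to $[0,1]$, which are not bandlimited. For the quadratic loss, a direct zero count in the manner of~\cite{PW} shows that the dependence on $M$ is only logarithmic.

\begin{proposition}[Cosine measurements]\label{prop:cos}
Let $\Lop_i=\D^{n_i}$ with $n_i\ge1$, let $M<\infty$, and let $E(\bz,\by)=\frac12\|\bz-\by\|_2^2$. Let $\nu_m(s)=\int_0^1\cos(\omega_mx+\theta_m)s(x)\dd x$ with $|\omega_m|\le\Omega$. Then, for every minimizer, $s_1$ is a spline with
\[
K\le\frac{2\ee}{\pi}\,\Omega+\log\max\Big\{1,\frac{\sqrt M\,\|\by\|_2}{\lambda_1}\Big\}
\]
knots.
\end{proposition}

\section{Conclusion}

For bandlimited measurements and nested null spaces, the sparsity of the composite model is governed by the energy of its smooth component. Every solution consists of a spline with finitely many knots and a smooth part, even when there are infinitely many measurements. Nestedness is necessary, and our constant is optimal whenever $|\widehat L_2/\widehat L_1|$ peaks at the edge of the band. For other nested pairs, we have not determined the best constant: our upper bound involves $\Omega\max|Q|^2$, whereas our lower bound involves $\max\omega|Q(\omega)|^2$.

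\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout the appendices, we write $s=s_1+s_2$, $w=\Lop_1s_1$, and $v=\Lop_2s_2$, and likewise with tildes. We call $\eta\in C_0(\R)$ a \emph{certificate} for $w$ if
\begin{equation}\label{eq:cert}
\|\eta\|_\infty\le1\qquad\text{and}\qquad\langle w,\eta\rangle=\|w\|_\cM .
\end{equation}
In that case $\int(1-|\eta|)\dd|w|=0$, so $w$ is concentrated on $Z(\eta)$.

\paragraph{Existence of a Solution}
Take a minimizing sequence $(\Lop_1^\dagger w_n+p_{1,n},\Lop_2^\dagger v_n+p_{2,n})$ with $p_{i,n}\in\cN_i$, and let $\bz_n$ be its measurements. The three terms of the cost are bounded. Along a subsequence, $w_n\to w$ weak$^*$, $v_n\to v$ weakly, and $\bz_n\to\bz$. By~\eqref{eq:adm},
\[
\bnu(p_{1,n}+p_{2,n})\to\bz-\bnu(\Lop_1^\dagger w+\Lop_2^\dagger v).
\]
The subspace $\bnu(\cN)$ is finite-dimensional, hence closed, so the limit equals $\bnu(p_1+p_2)$ for some $p_i\in\cN_i$. The pair $(\Lop_1^\dagger w+p_1,\Lop_2^\dagger v+p_2)$ has measurements $\bz$. It is a minimizer by the lower semicontinuity of $E(\cdot,\by)$ and of the norms.

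\paragraph{Finitely Many Measurements}
Let $M<\infty$ and let $A$ be the orthogonal complement of $\bnu(\cN)$ in $\R^M$. For $\bb\in\R^M$, set $\nu_\bb=\sum_mb_m\nu_m$, and define $g_\bb$ and $f_\bb$ in the same way. By~\eqref{eq:adm},
\begin{equation}\label{eq:quot}
\nu_\bb(\tilde s_1+\tilde s_2)=\langle\tilde w,g_\bb\rangle+\langle\tilde v,f_\bb\rangle\qquad\text{for }\bb\in A.
\end{equation}
Denote the right-hand side, viewed as a linear form on $A$, by $T(\tilde w,\tilde v)$.

Let $(s_1,s_2)$ be a minimizer. If $T(\tilde w,\tilde v)=T(w,v)$, then $\bnu(\Lop_1^\dagger\tilde w+\Lop_2^\dagger\tilde v)-\bnu(s)\in\bnu(\cN)$. Adding null-space elements then gives a pair with the same measurements as $(s_1,s_2)$. Thus $(w,v)$ minimizes
\[
\mathcal R(\tilde w,\tilde v)=\lambda_1\|\tilde w\|_\cM+\lambda_2\|\tilde v\|_{L_2}^2
\]
on its fiber under $T$, and every minimizer on that fiber comes from a minimizer of $\cJ$.

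The infimum of $\mathcal R$ over a fiber defines a finite convex function on the finite-dimensional range of $T$. This function has a subgradient at $T(w,v)$. Hence, there is $\ba\in A$ such that
\[
\mathcal R(\tilde w,\tilde v)\ge\mathcal R(w,v)+\langle\tilde w-w,g_\ba\rangle+\langle\tilde v-v,f_\ba\rangle
\]
for all $(\tilde w,\tilde v)$. Varying each argument separately, we find that
\begin{equation}\label{eq:mult}
f_\ba=2\lambda_2v\qquad\text{and}\qquad\eta=g_\ba/\lambda_1\ \text{ is a certificate for }w.
\end{equation}
With~\eqref{eq:quot}, this gives~\eqref{eq:s2} for the vector $\ba/(2\lambda_2)$.

We now use the classical extreme-point argument~\cite{fisher,UFW}. The set
\[
W=\{\tilde w:\|\tilde w\|_\cM\le\|w\|_\cM,\ \langle\tilde w-w,g_\bb\rangle=0\text{ for all }\bb\in A\}
\]
is nonempty, convex, and weak$^*$-compact. Each of its elements has norm $\|w\|_\cM$, has the certificate $\eta$, and yields a minimizer with the same $v$. Let $w^*$ be an extreme point of $W$. We claim that, for every interval $I$,
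\begin{equation}\label{eq:rank}
w^*|_I\text{ consists of at most }d_I=\dim\{g_\bb|_I:\bb\in A\}\text{ Dirac masses.}
\end{equation}
Otherwise, $I$ contains $d_I+1$ disjoint Borel sets $B_j$ with $|w^*|(B_j)>0$. Some nonzero measure $u=\sum_jc_jw^*|_{B_j}$ with $|c_j|\le1$ then annihilates every $g_\bb$ with $\bb\in A$. We have $\|w^*\pm u\|_\cM=\|w^*\|_\cM\pm\sum_jc_j|w^*|(B_j)$, and minimality forces the last sum to vanish. Thus $w^*\pm u\in W$, which is a contradiction. Taking $I=\R$ gives at most $\dim A=M-\dim\bnu(\cN)$ knots, which proves (a).

\paragraph{Bandlimited Measurements}
We place ourselves in the setting of (b) and let $(s_1,s_2)$ be any minimizer. If $\varphi\in\cS(\R)$ has a compact spectrum that is disjoint from $[-\Omega,\Omega]$, then adding a multiple of $\varphi$ to $s_2$ preserves the measurements. Hence $\langle v,\Lop_2\varphi\rangle=0$. Since $\widehat L_2\neq0$ almost everywhere, it follows that $v\in\PW_\Omega$.

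Next, we transfer signal from one component to the other. Choose a real even $\chi\in\cS(\R)$ such that $\widehat\chi$ has compact support and equals $1$ near $[-\Omega,\Omega]$. Since $Q$ is smooth, $\widehat\kappa=Q\widehat\chi$ defines a real Schwartz function $\kappa$. For $f\in\cM_{\Lop_1}$ and $u=\Lop_1f$, we have
\begin{equation}\label{eq:transfer}
\Lop_2(\chi*f)=\kappa*u\in L_2(\R)\qquad\text{and}\qquad\bnu(\chi*f)=\bnu(f).
\end{equation}
Define the real function $\eta\in\PW_\Omega$ by
\begin{equation}\label{eq:eta}
\widehat\eta=\frac{2\lambda_2}{\lambda_1}\,\overline Q\,\widehat v .
\end{equation}
Then $\eta=\frac{2\lambda_2}{\lambda_1}\kappa(-\,\cdot)*v$, so that $2\lambda_2\langle v,\kappa*u\rangle=\lambda_1\langle u,\eta\rangle$ by Fubini's theorem.

By~\eqref{eq:transfer}, the pair $(s_1+tf,\,s_2-t\chi*f)$ lies in $\cM_{\Lop_1}\times\cH_{\Lop_2}$ and has the same measurements as $(s_1,s_2)$. Comparing costs gives
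\[
0\le\lambda_1\big(\|w+tu\|_\cM-\|w\|_\cM-t\langle u,\eta\rangle\big)+t^2\lambda_2\|\kappa*u\|_{L_2}^2 .
\]
We divide by $t$ and let $t\downarrow0$. The choice $f=\pm\rho_{\Lop_1}(\cdot-x)$ yields $|\eta(x)|\le1$, and the choice $f=-s_1$ yields $\langle w,\eta\rangle\ge\|w\|_\cM$. Thus $\eta$ is a certificate for $w$, and $w$ is concentrated on $Z(\eta)$. By Theorem~\ref{thm:contact} and Plancherel's identity,
\[
\#Z(\eta)\le\frac{2\Omega}{\pi}\|\eta\|_{L_2}^2\le\frac{2\Omega}{\pi}\cdot\frac{4\lambda_2^2\Gamma^2}{\lambda_1^2}\|v\|_{L_2}^2 .
\]
Since $\lambda_2\|v\|_{L_2}^2\le\Jmin$, this proves (b).

\paragraph{Uniqueness}
Let $E(\cdot,\by)$ be convex and let $(s_1,s_2)$ be a minimizer. At the point of parameter $t\in(0,1)$ on the segment from $(s_1,s_2)$ to $(\tilde s_1,\tilde s_2)$, the cost is at most
\[
(1-t)\Jmin+t\cJ(\tilde s_1,\tilde s_2)-t(1-t)\lambda_2\|\tilde v-v\|_{L_2}^2 .
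\]
It is also at least $\Jmin$. Letting $t\downarrow0$ in the resulting inequality, we obtain
\begin{equation}\label{eq:growth}
\cJ(\tilde s_1,\tilde s_2)\ge\Jmin+\lambda_2\|\tilde v-v\|_{L_2}^2 .
\end{equation}
Hence $v$ is common to all minimizers. In the setting of (b), so is the set $Z(\eta)$, by~\eqref{eq:eta}.

If the loss is strictly convex, two minimizers also have the same measurements. By completeness, the Fourier transform of $\tilde s-s$ vanishes on $(-\Omega,\Omega)$. The function $\tilde s_2-s_2\in\cN_2$ has a finite spectrum, so the Fourier transform of $\tilde w-w$ vanishes on some open interval. By (b), this transform is a finite sum of exponentials. Therefore $\tilde w=w$. \qed

\section{Proof of Theorem~\ref{thm:contact}}\label{app:contact}

\paragraph{Preliminaries}
Let $F$ be an entire function of exponential type at most $\sigma$ with $|F|\le1$ on $\R$. We use the following classical facts.
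\begin{itemize}
\item[(E1)] We have $|F(z)|\le\ee^{\sigma|\operatorname{Im}z|}$ for all $z$, and $|F^{(j)}|\le\sigma^j$ on $\R$ (Bernstein's inequality)~\cite[Chapters 6 and 11]{boas}.
\item[(E2)] If $F$ is real on $\R$, then $(F')^2+\sigma^2F^2\le\sigma^2$ on $\R$~\cite{DS}.
\item[(E3)] If $F\ge0$ on $\R$, then $F=|G|^2$ on $\R$ for some entire function $G$ of exponential type at most $\sigma/2$ (Akhiezer's factorization)~\cite[Section 7.5]{boas}.
\end{itemize}
We also use the error bound for linear interpolation. If $G:\R\to\mathbb C$ is of class $C^2$ and vanishes at $a\ne b$, then
\begin{equation}\label{eq:interp}
|G(x)|\le\tfrac12\|G''\|_\infty\,|x-a|\,|x-b|\qquad\text{for all }x\in\R .
\end{equation}

By dilation, we may assume that $\Omega=1$. The set $Z(\eta)$ is finite because $\eta$ is analytic and tends to $0$ at infinity. By (E2), $\arccos\eta$ is $1$-Lipschitz. Hence, for $x_0\in Z(\eta)$,
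\begin{equation}\label{eq:cos}
\eta(x_0)\,\eta(x)\ge\cos(x-x_0)\qquad\text{whenever }|x-x_0|\le\pi .
\end{equation}
For $0<t\le\pi/3$, set $U_t=\{x:|\eta(x)|>\cos t\}$. The components of $U_t$ are bounded open intervals, on each of which $\eta$ has a constant sign. We call the components of $U_{\pi/3}=\{|\eta|>1/2\}$ \emph{blocks}.

\paragraph{Length of a Cluster}
Let $I$ be a component of $U_t$ that contains $k\ge1$ contact points. We first show that
\begin{equation}\label{eq:cluster}
|I|\ge\frac{4\big(ku+\log\sin(t/2)\big)}{\sinh u}\qquad\text{for all }u>0 .
\end{equation}
We may assume that $I=(-d,d)$ and that $\eta>0$ on $I$. The function $F=(1-\eta)/2$ satisfies $0\le F\le1$ on $\R$ and $F(\pm d)=\sin^2(t/2)$. It has a zero of order at least two at each of the $k$ contact points.

Set $q=\ee^{-u}$ and $c=d\cosh u$. On the open unit disk, define
\[
z(\zeta)=\frac{2c\,\zeta}{1+\zeta^2},\qquad
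H(\zeta)=F(z(\zeta))\exp\Big(-c\,\frac{1-\zeta^2}{1+\zeta^2}\Big).
\]
We have
\[
|\operatorname{Im}z(\zeta)|=c\,\frac{2|\operatorname{Im}\zeta|\,(1-|\zeta|^2)}{|1+\zeta^2|^2}
\le c\,\frac{1-|\zeta|^4}{|1+\zeta^2|^2}=c\operatorname{Re}\frac{1-\zeta^2}{1+\zeta^2}.
\]
By (E1), the holomorphic function $H$ is therefore bounded by $1$. The map $z$ sends $[-q,q]$ bijectively onto $[-d,d]$, so $H$ has zeros of order at least two at $k$ distinct points $\zeta_j\in(-q,q)$. By the Schwarz lemma, $|H(\zeta)|\le\prod_j\big|\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}\big|^2$. Consequently,
\[
|H(q)H(-q)|\le\prod_{j=1}^k\Big(\frac{q^2-\zeta_j^2}{1-q^2\zeta_j^2}\Big)^2\le q^{4k}.
\]
Since $H(\pm q)=\sin^2(t/2)\,\ee^{-d\sinh u}$ and $|I|=2d$, taking logarithms gives~\eqref{eq:cluster}.

We deduce that
\begin{equation}\label{eq:length}
|I|\ge2tk .
\end{equation}
For $k=1$, this follows from~\eqref{eq:cos}. For $k\ge2$, take $u=\log(4/t)$, so that $\sinh u=\frac2t(1-\frac{t^2}{16})$. We have $\log\sin(t/2)<0$, and $\sin\theta\ge\theta\ee^{-\theta^2/2}$ for $0\le\theta\le1$. Therefore,
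\[
ku+\log\sin\frac t2\ge k\Big(u+\frac12\log\sin\frac t2\Big)
\ge k\Big(\frac12\log\frac8t-\frac{t^2}{16}\Big)\ge k\Big(1-\frac{t^2}{16}\Big),
\]
where the last step uses $8/t\ge24/\pi>\ee^2$. Now~\eqref{eq:cluster} gives~\eqref{eq:length}. Summing over the components of $U_t$ proves~\eqref{eq:level}.

\paragraph{Blocks with at Least Three Contact Points}
Let $B$ be a block with $k\ge3$ contact points. By Fubini's theorem,
\[
\int_B\eta^2=\frac{|B|}4+\int_0^{\pi/3}|B\cap U_t|\sin(2t)\dd t .
\]
Inequality~\eqref{eq:cluster} with $t=\pi/3$ and $u=1$ gives
\[
\frac{|B|}{4}\ge\frac{k-\log2}{\sinh1}\ge k\,\frac{1-\frac13\log2}{\sinh1}>0.65\,k .
\]
The set $B\cap U_t$ is a union of components of $U_t$, so $|B\cap U_t|\ge2tk$ by~\eqref{eq:length}. The integral term is thus at least $k(\frac\pi6+\frac{\sqrt3}4)>0.95\,k$. Hence,
\begin{equation}\label{eq:three}
\int_B\eta^2>1.6\,k>\frac\pi2\,k .
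\end{equation}

\paragraph{Close Pairs}
We call two distinct contact points a \emph{close pair} if their distance is less than $\pi$. By~\eqref{eq:cos}, $\eta$ has the same sign at both. We may assume that they are $\pm b$, with $0<b<\pi/2$ and $\eta(\pm b)=1$. By (E3), $(1-\eta)/2=|G|^2$ with $G(\pm b)=0$, and (E1) gives $|G''|\le1/4$ on $\R$. It follows from~\eqref{eq:interp} that
\[
\eta(x)\ge1-\frac{(x^2-b^2)^2}{32}.
\]
On $[-2,2]$, we have $|x^2-b^2|<4$ and thus $\eta>1/2$. This interval, which contains $\pm b$, therefore lies in a single block $B$. Using $\eta^2\ge2\eta-1$ and $b^2<\pi^2/4<8/3$, we get
\begin{equation}\label{eq:two}
\int_B\eta^2\ge\int_{-2}^2\Big(1-\frac{(x^2-b^2)^2}{16}\Big)\dd x
=\frac{16}5+\frac{b^2}4\Big(\frac83-b^2\Big)>\pi .
\end{equation}

\paragraph{Summation}
We call a block \emph{crowded} if it contains a close pair. By~\eqref{eq:three} and~\eqref{eq:two}, the integral of $\eta^2$ over a crowded block is at least $\pi/2$ times its number of contact points.

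Let $x$ be a contact point that lies in no crowded block. Since every close pair lies in a single block, $x$ is at distance at least $\pi$ from all other contact points. The intervals $I_x=(x-\frac\pi2,x+\frac\pi2)$ associated with such points are thus pairwise disjoint. By~\eqref{eq:cos}, $\int_{I_x}\eta^2\ge\pi/2$.

It remains to check that $I_x$ meets no crowded block $B$. Suppose that $x'\in I_x\cap B$, say with $\eta(x)=1$ and $x'>x$. Since $\eta>0$ on $I_x$, we have $\eta(x')>1/2$. Since $x\notin B$, the minimum of $\eta$ over $[x,x']$ is at most $1/2$, and it is attained at an interior point $\xi$. Then $\eta'(x)=\eta'(\xi)=0$. We apply~\eqref{eq:interp} to $\eta'$, with $|\eta'''|\le1$, and integrate over $[x,\xi]$. This gives
\[
\frac12\le\eta(x)-\eta(\xi)\le\frac{(\xi-x)^3}{12}<\frac{\pi^3}{96}<\frac12,
\]
a contradiction. Adding the contributions of the crowded blocks and of the intervals $I_x$, we obtain $\|\eta\|_{L_2}^2\ge\frac\pi2\#Z(\eta)$. \qed

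\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\paragraph{From a Certificate to an Instance}
Let $P=\widehat L_1/\widehat L_2$, and let $O$ be the set of points of $(-\Omega,\Omega)$ near which $P$ extends smoothly. This set is open and symmetric, and it omits only finitely many points of the interval. Let $\cT$ be the space of real functions $g$ with $\widehat g\in C_c^\infty(O)$. For $g\in\cT$, let $g^\sharp$ be the real Schwartz function with Fourier transform $\overline P\,\widehat g$. Then $\Lop_1^*g=\Lop_2^*g^\sharp$, so that
\begin{equation}\label{eq:sharp}
\langle s_1+s_2,\Lop_1^*g\rangle=\langle w,g\rangle+\langle v,g^\sharp\rangle .
\end{equation}

\begin{lemma}\label{lem:real}
Let $\eta\in\cT$ with $\|\eta\|_\infty=1$, and let $\epsilon>0$. There is a regular instance with $K=\#Z(\eta)$ knots and
\[
\Jmin\le\frac{\lambda_1^2}{4\lambda_2}\|\eta^\sharp\|_{L_2}^2+\epsilon .
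\]
\end{lemma}

\begin{proof}
Write $Z(\eta)=\{x_1,\dots,x_K\}$. Evaluation at these points maps $\cT$ onto $\R^K$, since a nontrivial sum of exponentials cannot vanish on $O$. We can therefore choose $g_1=\eta,g_2,\dots,g_K\in\cT$ such that the matrix $(g_m(x_k))$ is invertible.

For $\tau>0$ and $m\le K$, set $\nu_m=\tau\Lop_1^*g_m$. Every nonzero element of $\cN$ has a nonempty spectrum inside $(-\Omega,\Omega)$. We can thus add $\dim\cN$ Schwartz functions with spectra in $(-\Omega,\Omega)$ so that $\bnu$ is injective on $\cN$. Choose $(s_1,s_2)$ and $\by$ such that
\[
w=\frac1\tau\sum_{k=1}^K\eta(x_k)\delta(\cdot-x_k),\qquad
v=\frac{\lambda_1}{2\lambda_2}\eta^\sharp,\qquad
\by=\bnu(s)+\frac{\lambda_1}\tau(1,0,\dots,0).
\]
Expanding the squares and using~\eqref{eq:sharp}, we find that every pair satisfies
\begin{equation}\label{eq:gap}
\cJ(\tilde s_1,\tilde s_2)-\cJ(s_1,s_2)
=\tfrac12\|\bnu(\tilde s-s)\|_2^2+\lambda_1\big(\|\tilde w\|_\cM-\langle\tilde w,\eta\rangle\big)+\lambda_2\|\tilde v-v\|_{L_2}^2 .
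\end{equation}
The three terms are nonnegative, so $(s_1,s_2)$ is a minimizer. For any other minimizer, $\tilde v=v$, the measure $\tilde w$ is concentrated on $Z(\eta)$, and $\bnu(\tilde s)=\bnu(s)$. By~\eqref{eq:sharp}, $\langle\tilde w-w,g_m\rangle=0$ for $m\le K$, whence $\tilde w=w$. Then $\tilde s_i-s_i\in\cN_i$, and injectivity gives $\tilde s=s$. The instance is therefore regular. Its optimal cost is
\[
\frac{\lambda_1^2}{2\tau^2}+\frac{\lambda_1K}\tau+\frac{\lambda_1^2}{4\lambda_2}\|\eta^\sharp\|_{L_2}^2 ,
\]
and it suffices to take $\tau$ large.
\end{proof}

\paragraph{Items 1 and 2}
Choose $\beta$ with $\beta(0)=1$ such that $\widehat\beta\in C_c^\infty(\R)$ is even and nonnegative. Then $|\beta(x)|<1$ for $x\ne0$. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, set
\[
\phi_K(x)=\sum_{k=1}^K\operatorname{sinc}^2(x-k)\,\beta(x-k).
\]
This is a Schwartz function with compact spectrum. Since $\sum_{k\in\Z}\operatorname{sinc}^2(x-k)=1$, we have $|\phi_K|\le1$, with equality exactly at $1,\dots,K$.

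Fix $\omega_0\in O$ and let $R\to\infty$ through values for which $\omega_0R\in2\pi\Z$. The function
\[
\eta_R(x)=\phi_K(x/R)\cos(\omega_0x)
\]
is bounded by $1$ and has exactly $K$ contact points. Its spectrum lies within a distance $C_1/R$ of $\pm\omega_0$, where $C_1$ does not depend on $R$. Hence $\eta_R\in\cT$ for large $R$, and Lemma~\ref{lem:real} gives Item 1.

If $\cN_1\not\subset\cN_2$, then $\widehat L_1$ vanishes to a higher order than $\widehat L_2$ at some $\omega_0$. We have $\omega_0\in O$ and $P(\pm\omega_0)=0$. For this choice, $|P|\le C_2/R$ on the spectrum of $\eta_R$, while $\|\eta_R\|_{L_2}^2\le R\|\phi_K\|_{L_2}^2$. Thus $\|\eta_R^\sharp\|_{L_2}\to0$, and Lemma~\ref{lem:real} gives Item 2.

\begin{remark}\label{rem:sparse}
For the sparse-only problem, in which $s_2$ is fixed to $0$, identity~\eqref{eq:gap} holds without its last term. The same construction then gives a unique solution with $K$ knots and cost $\lambda_1^2/(2\tau^2)+\lambda_1K/\tau$, which is arbitrarily small.
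\end{remark}

\paragraph{Item 3}
We now need a certificate that is close to a long piece of a cosine and that reaches $\pm1$ exactly on most of its arches. We obtain it by composition with a Chebyshev polynomial $T_n$.

Fix an odd $n\ge3$ and $0<\epsilon<1/2$. Let $\omega_0\in(0,\Omega)$ be such that $j\omega_0/n\in O$ for $1\le j\le n$; this excludes finitely many values. Since $PQ=1$ on $O$, we have $P(\omega_0)\neq0$. Because $T_n$ is odd,
\[
T_n(r\cos\theta)=\sum_{j\le n,\ j\text{ odd}}c_j(r)\cos(j\theta),
\]
where the $c_j$ are polynomials with $c_j(0)=0$. Moreover, $c_n(1)=1$ and $c_j(1)=0$ for $j<n$.

Let $\phi$ be the convolution of $\mathbf 1_{[0,1]}$ with $\sigma\beta(\sigma\,\cdot)^2/\|\beta\|_{L_2}^2$. It is a Schwartz function with compact spectrum, and $0\le\phi\le1$. As $\sigma\to\infty$, it converges to $\mathbf 1_{[0,1]}$ in $L_2(\R)$ and uniformly on $[\epsilon,1-\epsilon]$. Since the $c_j$ are Lipschitz on $[0,1]$, we can fix $\sigma$ such that
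\begin{equation}\label{eq:env}
\phi>\cos\frac\pi n\ \text{ on }[\epsilon,1-\epsilon],\qquad
\sum_j|P(j\omega_0/n)|^2\,\|c_j\circ\phi\|_{L_2}^2\le(1+\epsilon)|P(\omega_0)|^2 .
\end{equation}
Define
\[
\eta_R(x)=T_n\big(\phi(x/R)\cos(\omega_0x/n)\big)=\sum_jc_j\big(\phi(x/R)\big)\cos(j\omega_0x/n).
\]
Then $|\eta_R|\le1$. Each $c_j\circ\phi$ is a Schwartz function with compact spectrum. For large $R$, the spectrum of $\eta_R$ therefore splits into disjoint pieces that shrink to the points $\pm j\omega_0/n$. Hence $\eta_R\in\cT$, and Plancherel's identity gives
\[
\lim_{R\to\infty}\frac{\|\eta_R^\sharp\|_{L_2}^2}{R}
=\frac12\sum_j|P(j\omega_0/n)|^2\,\|c_j\circ\phi\|_{L_2}^2\le\frac{1+\epsilon}{2|Q(\omega_0)|^2}.
\]

We now count contact points. The interval $[\epsilon R,(1-\epsilon)R]$ contains at least $(1-2\epsilon)\frac{R\omega_0}{\pi n}-2$ intervals of the form $[\frac{l\pi n}{\omega_0},\frac{(l+1)\pi n}{\omega_0}]$ with $l\in\Z$. At the two ends of each, the argument of $T_n$ has opposite signs, and its modulus exceeds $\cos(\pi/n)$ by~\eqref{eq:env}. In the interior, it thus takes all the values $\cos(i\pi/n)$ with $1\le i\le n-1$, at which $|T_n|=1$. Therefore,
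\[
\liminf_{R\to\infty}\frac{\#Z(\eta_R)}R\ge(1-2\epsilon)\,\frac{n-1}n\,\frac{\omega_0}\pi .
\]
The instances given by Lemma~\ref{lem:real} then satisfy $K\to\infty$ and
\[
\liminf_{R\to\infty}\frac K{\Jmin}\ge\frac{1-2\epsilon}{1+\epsilon}\cdot\frac{n-1}n\cdot\frac{8\lambda_2}{\pi\lambda_1^2}\,\omega_0|Q(\omega_0)|^2 .
\]
We conclude by taking $\epsilon$ small, $n$ large, and $\omega_0$ close to a maximizer of $\omega|Q(\omega)|^2$. \qed

\section{Proofs of Propositions~\ref{prop:truth}--\ref{prop:cos}}\label{app:models}

\paragraph{Proof of Proposition~\ref{prop:truth}}
Set $w^0=\Lop_1s_1^0$ and $\bar v=\Lop_2\bar s$. As in Appendix~\ref{app:main}, $\bar v\in\PW_\Omega$. Let $(s_1,s_2)$ be a minimizer, and define $\eta$ and $\bar\eta$ from $v$ and $\bar v$ by~\eqref{eq:eta}. The assumption on $\lambda_1$ states that $\|\bar\eta\|_\infty\le1/2$.

By~\eqref{eq:transfer}, the function $f=s_2+\chi*(s_1-s_1^0)$ lies in $\cH_{\Lop_2}$ and satisfies
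\[
\bnu(f)-\by^0=\bnu(s)-\by,\qquad\Lop_2f=v+\kappa*(w-w^0).
\]
The optimality of $\bar s$ and the convexity of the loss give
\begin{align*}
E(\bnu(s),\by)&\ge E(\bnu(\bar s),\by^0)-2\lambda_2\langle\bar v,\Lop_2f-\bar v\rangle\\
&=E(\bnu(\bar s),\by^0)-2\lambda_2\langle\bar v,v-\bar v\rangle-\lambda_1\langle w-w^0,\bar\eta\rangle .
\end{align*}
We add the two penalties and use $\|\bar\eta\|_\infty\le1/2$ to obtain
\[
\Jmin\ge\cJ(s_1^0,\bar s)+\lambda_2\|v-\bar v\|_{L_2}^2-\tfrac32\lambda_1\|w^0\|_\cM .
\]
Together with~\eqref{eq:growth}, this yields $2\lambda_2\|v-\bar v\|_{L_2}^2\le\frac32\lambda_1\|w^0\|_\cM$. Hence,
\[
\|\eta-\bar\eta\|_{L_2}^2\le3\,\Gamma^2\,\frac{\lambda_2}{\lambda_1}\,\|w^0\|_\cM .
\]
On the other hand, integrating~\eqref{eq:level} over the levels gives
\[
\|\eta-\bar\eta\|_{L_2}^2\ge\int_\R\Big(|\eta|-\frac12\Big)_+^2
\ge\frac K\Omega\int_{-\pi/3}^{\pi/3}\Big(\cos t-\frac12\Big)^2\dd t
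=\frac K\Omega\Big(\frac\pi2-\frac{3\sqrt3}4\Big)\ge\frac K{4\Omega}.
\]
The two estimates prove the claim. \qed

\paragraph{Proof of Proposition~\ref{prop:local}}
Let $r=n_2-n_1$, and let $\eta$, $v$, and $w^*$ be as in~\eqref{eq:mult} and~\eqref{eq:rank}. Testing~\eqref{eq:quot} on Schwartz functions gives
\[
\nu_\bb=(-\D)^{n_1}g_\bb=(-\D)^{n_2}f_\bb\qquad\text{for }\bb\in A .
\]
In particular, $\lambda_1\eta-2\lambda_2(-\D)^rv$ is a polynomial. Its convolution with any test function tends to $0$ at infinity, so this polynomial is zero.

On each cell $I_j=[t_j,t_{j+1}]$, the continuous functions $g_\bb$ are polynomials of degree less than $n_1+\ell$. Likewise, $v$ agrees almost everywhere on $I_j$ with a polynomial of degree less than $n_2+\ell$. By scaling and the equivalence of norms in finite dimension,
\[
\max_{I_j}|\eta|\le C_0\,\frac{\lambda_2}{\lambda_1}\,h^{-r-1/2}\,\|v\|_{L_2(I_j)},
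\]
where $C_0$ depends only on $n_1$, $n_2$, and $\ell$. Squaring and summing, we see that at most $C_0^2(\lambda_2/\lambda_1)^2h^{-2r-1}\|v\|_{L_2}^2$ cells meet $Z(\eta)$. The measure $w^*$ is concentrated on $Z(\eta)$ and, by~\eqref{eq:rank}, it consists of at most $n_1+\ell$ Dirac masses in each cell. \qed

\paragraph{Proof of Proposition~\ref{prop:cos}}
Let $(s_1,s_2)$ be a minimizer and set $\ba=\by-\bnu(s)$. Comparison with the pair $(0,0)$ gives $\|\ba\|_2\le\|\by\|_2$. First-order optimality in $s_1$ shows that $\nu_\ba$ vanishes on $\cN_1$ and that $\eta=g_\ba/\lambda_1$ is a certificate for $w$. It satisfies $(-\D)^{n_1}\eta=F\mathbf 1_{[0,1]}$, where
\[
F(z)=\frac1{\lambda_1}\sum_{m=1}^Ma_m\cos(\omega_mz+\theta_m),\qquad
|F(z)|\le\frac{\sqrt M\,\|\by\|_2}{\lambda_1}\,\ee^{\Omega|\operatorname{Im}z|}.
\]
The function $\eta\in C_0(\R)$ is of class $C^{n_1-1}$ and is a polynomial on each side of $[0,1]$. It therefore vanishes outside $(0,1)$.

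If $Z(\eta)$ is empty, then $w=0$. Otherwise, Taylor's formula at $0$ shows that $|F(x_0)|\ge1$ for some $x_0\in[0,1]$. Any $K$ contact points are zeros of $\eta'$ in $(0,1)$. Since $\eta^{(j)}(0)=0$ for $j<n_1$, Rolle's theorem provides $K$ distinct zeros of $F$ in $(0,1)$. Each contributes at least $1$ to Jensen's formula on the disk with center $x_0$ and radius $\ee$. Hence,
\[
K\le\frac1{2\pi}\int_0^{2\pi}\log\big|F(x_0+\ee^{1+\mathrm i\theta})\big|\dd\theta
\le\log\frac{\sqrt M\,\|\by\|_2}{\lambda_1}+\frac{2\ee}\pi\,\Omega .
\]
This bounds $\#Z(\eta)$, and therefore the number of knots. \qed

\end{document}
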